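# Repairing Outliers: Optimal Noise Tolerance for Log-Concave and Heavy-Tailed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every isotropic log-concave random vector is a multiple of a sum of four dependent standard Gaussian vectors, up to an error whose second moment is at most $\delta$ in every direction. The multiplier is $O(\log^4(1/\delta))$, whatever the dimension.

We then give a learning algorithm that benefits from such a decomposition without knowing it. The algorithm moves examples as well as deleting them. Under any isotropic log-concave distribution on $\mathbf R^n$ it learns halfspaces in time $n^{\tilde O(1/\epsilon^2)}$, with a randomized hypothesis whose error is at most:

- $\eta/(2(1-\eta))+\epsilon$ under malicious noise of rate $\eta<1/2$, which is optimal up to the additive $\epsilon$;
- $\mathrm{opt}+\epsilon$ under adversarial label noise;
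- $3\eta/2+\epsilon$ under nasty noise of rate $\eta$.

For label noise, polynomial regression takes time doubly exponential in a power of $1/\epsilon$. Our exponent matches the statistical query lower bound for the Gaussian distribution up to logarithmic factors.

When the one-dimensional marginals have bounded density, the same errors are achieved in time $n^{\mathrm{poly}(1/\epsilon)}$ for three more families, suitably centered and scaled. These are distributions with a bounded Poincaré constant, linear images of independent variables with bounded fourth moments, and Cauchy-type convex measures. The last two contain distributions under which polynomials of no degree approximate a halfspace.

## 1 Introduction

A *halfspace* labels a point $x\in\mathbf R^n$ by $\mathrm{sign}(w\cdot x-\tau)$. We study how accurately one can be learned from data that an adversary has corrupted.

Klivans, Long and Servedio [20] gave the first efficient algorithm that tolerates malicious noise under every isotropic log-concave distribution. It finds a direction of suspiciously large variance, deletes the examples that lie far out in that direction, and repeats. Later work brought the error to within a constant factor of the noise rate. Awasthi, Balcan and Long [1] did this for origin-centered halfspaces, and [9, 29] did it for general halfspaces with label noise.

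Reaching the smallest possible error has cost much more. The standard method is polynomial regression [15], combined with higher-degree versions of the deletion step when the example points can be corrupted [21, 22]. Under a Gaussian distribution, degree about $1/\epsilon^2$ gives excess error $\epsilon$ [10]. Under a general log-concave distribution the degree is $2^{\mathrm{poly}(1/\epsilon)}$ [16]. This is unavoidable already for the two-sided exponential density, by the weighted Markov–Bernstein inequality of [25]. For slightly heavier tails no degree suffices [7].

These obstructions come from the tails of the clean distribution. The difficulty for deletion is that every example may be in some tail. If the coordinates are independent exponentials, then a typical example has a constant fraction of its coordinates above any fixed level. One would like to clip those coordinates and keep the example. A general log-concave distribution has no preferred coordinates. We show that a substitute for clipping nevertheless exists and can be computed from corrupted data.

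**Noise models.** Under *malicious noise* [28, 17], each example is chosen by an adversary with probability $\eta$. Under *nasty noise* [6], the adversary inspects a clean sample and replaces an $\eta$ fraction of it. Under *adversarial label noise*, the points are clean, the labels are arbitrary, and $\mathrm{opt}$ is the error of the best function in the class. Appendix A has the precise definitions.

### 1.1 Main Results

Our first result is geometric.

**Theorem 1.** *Let $X$ be an isotropic log-concave random vector in $\mathbf R^n$ and let $0<\delta\le1/2$. There are a number $K=O(\log^4(1/\delta))$, depending only on $\delta$, and a coupling of $X$ with standard Gaussian vectors $G_1,\dots,G_4$, not necessarily independent, such that $Z=\frac K4(G_1+G_2+G_3+G_4)$ satisfies*
$$\mathbf E[(u\cdot(X-Z))^2]\le\delta\quad\text{for every unit vector }u.$$

Some logarithmic factor is needed, since a one-dimensional exponential variable forces $K=\Omega(\sqrt{\log(1/\delta)})$. Earlier work compares $X$ with a Gaussian at a cost that grows with $n$ [13], or finds particular subgaussian directions of a convex body [23]. Exact representations by sums of Gaussians are studied in [26].

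Say that an algorithm *learns with excess error $\epsilon$* if, told which noise model applies, it outputs with probability at least $9/10$ a randomized hypothesis with error at most

| malicious noise ($\eta<1/2$) | adversarial label noise | nasty noise |
|---|---|---|
| $\dfrac{\eta}{2(1-\eta)}+\epsilon$ | $\mathrm{opt}+\epsilon$ | $\dfrac{3\eta}{2}+\epsilon$ |

The first and third bounds are those that Blanc [4] obtained for general classes without a polynomial-time guarantee. The first cannot be improved for halfspaces under any distribution considered here (Appendix A). We do not claim that the third is optimal for these distributions.

**Theorem 2.** *Under any isotropic log-concave distribution on $\mathbf R^n$, halfspaces can be learned with excess error $\epsilon$ in time $n^{\tilde O(1/\epsilon^2)}$. Arbitrary Boolean functions of $k$ halfspaces can be learned with excess error $\epsilon$ in time $n^{\tilde O(k^5/\epsilon^2)}$.*

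Polynomial regression reaches error $\mathrm{opt}+\epsilon$ for these classes in time $n^{2^{\mathrm{poly}(k/\epsilon)}}$ [15, 16]. Diakonikolas, Kane and Ma [9] reach $(1+c)\mathrm{opt}+\epsilon$, with an exponent of $n$ governed by the degree of sandwiching polynomials of accuracy $c$. For one halfspace and label noise, statistical query algorithms have complexity $n^{\Omega(1/\epsilon^2)}$ even under the Gaussian distribution [11].

The algorithm needs neither log-concavity nor exponential tails.

**Theorem 3.** *Suppose that $u\cdot X$ has density at most $\Gamma$ for every unit vector $u$, where $\Gamma\ge1$. Under the law of $X$, halfspaces can be learned with excess error $\epsilon$ in the following times.*

(a) *$n^{\tilde O(C_P^2\Gamma^4/\epsilon^7)}$, if $X$ has mean zero and satisfies a Poincaré inequality with constant $C_P\ge1$.*

(b) *$n^{\tilde O(\mu_4\Gamma^4/\epsilon^7)}$, if $X=A\xi$ for an unknown matrix $A$ with $\|A\|\le1$, where the $\xi_i$ are independent, have mean zero, and have fourth moments at most $\mu_4$ (with $\mu_4\ge1$).*

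(c) *$n^{\tilde O(\Gamma^2/\epsilon^4)}$, if $X$ has density $V^{-(n+r)}$ for a convex $V:\mathbf R^n\to(0,\infty]$ and some $r\ge1$, and $\Pr[|u\cdot X|\le1]\ge3/4$ for every unit $u$.*

Family (c) contains the multivariate Cauchy distribution, which has no mean. For $A=I$ and label noise, (b) is covered by Blais, O'Donnell and Wimmer [3], whose algorithm works in the known coordinates. Balcan and Zhang [2] study label noise under isotropic convex measures with a multiplicative loss in the error.

Our running times are polynomial for each fixed $\epsilon$, but not jointly in $n$ and $1/\epsilon$. We do not settle the distribution-free question posed in [20].

### 1.2 Techniques

**Outlier Repair.** We put a price on replacing an example $x$ by a point $z$. The price has a quadratic term in $x-z$ and a high-degree convex term in $z$. Each example moves to its cheapest replacement, and it is deleted only if even that is expensive. If the clean distribution has a decomposition like that of Theorem 1, then clean examples are rarely deleted, whatever the prices are.

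Online gradient ascent [30] adjusts the prices until, in every direction, the movements are small and the new points have Gaussian-like moments. Low-degree polynomials of the new points then approximate the target. The convexity of sum-of-squares moment bounds that we use is also central to [8]. The smoothing of the target is the Fourier mollification of [10]. The loss function for malicious noise is Blanc's linearization [4]; see [22] for its efficient use when sandwiching polynomials exist.

**From Most Directions to All Directions.** Guan's estimate [14, 18] for Eldan's stochastic localization [12] gives a decomposition whose error is small in an *average* direction. This is not enough, because the target may depend on an exceptional direction. Recursing on the exceptional subspace would lose a power of $\log n$.

We avoid this loss as follows. By duality it suffices to control each weighted average of directions. We sort the directions by weight and cut them into blocks of geometrically growing size. A block is much larger than all earlier blocks of the same parity together, so they carry little information about it. Talagrand's transport inequality [27] then makes the blocks of each parity exactly independent at small cost.

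**Organization.** Section 2 gives the algorithm. Section 3 proves Theorems 1 and 2. Appendix A contains definitions, Appendix B derives the form of Guan's estimate that we need, and Appendix C proves Theorem 3.

## 2 Repairable distributions and malicious noise

Throughout, $G$ denotes a standard Gaussian vector, and $C$ denotes an absolute constant that may change from line to line.

**Definition 1.** A distribution $\mathcal D$ on $\mathbf R^n$ is *$(K,\delta,\beta)$-repairable* if $X\sim\mathcal D$ can be coupled with a random vector $Z$ and an event $\mathcal E$ of probability at least $1-\beta$ so that

(i) $\mathbf E[\mathbf 1_{\mathcal E}\,(u\cdot(X-Z))^2]\le\delta$ for every unit $u$, and

(ii) $\mathbf E[\mathbf 1_{\mathcal E}\,\psi(Z)]\le\mathbf E\,\psi(KG)$ for every even convex $\psi:\mathbf R^n\to[0,\infty)$.

Let $\mathcal F(k,\Gamma)$ consist of the functions $f(x)=F(Px)$ such that $P$ has at most $k$ rows, the rows are orthonormal, $F$ is $\pm1$-valued, and
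$$\Pr_{X\sim\mathcal D}[F(PX+v)\ne F(PX)]\le\Gamma|v|\quad\text{for all }v.$$
If all one-dimensional marginals of $\mathcal D$ have density at most $\Gamma$, a union bound puts every Boolean function of $k$ halfspaces in $\mathcal F(k,k\Gamma)$.

Fix $k,\Gamma,K\ge1$ and $0<\epsilon<1/2$. With $C_0\ge1$ the absolute constant from Lemma 4 below, put
$$\alpha=\frac{\epsilon}{25},\qquad \lambda=\frac3\alpha,\qquad \omega=\frac{C_0k\Gamma}{\alpha},\qquad \delta=\frac{\alpha^2}{2\lambda k\omega^2},\qquad \rho=K\sqrt{\frac n\alpha}.$$
Let $\ell$ be the least even integer that is at least $4e^2k\omega^2K^2$. Thus
$$\delta=\Theta\big(\epsilon^5/(k^3\Gamma^2)\big),\qquad \ell=\Theta(k^3\Gamma^2K^2/\epsilon^2).$$

**Theorem 4.** *Given $k,\Gamma,K,\epsilon$, the algorithm below learns $\mathcal F(k,\Gamma)$ with excess error $\epsilon$ under every $(K,\delta,\alpha)$-repairable distribution. Its running time and sample size are $(n\ell)^{O(\ell)}$.*

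### 2.1 The Algorithm: Repairing Outliers and Fitting a Polynomial

Let $\Theta$ be the set of pairs $\theta=(M,\Lambda)$ such that:

- $M$ is a positive semidefinite $n\times n$ matrix of trace at most 1;
- $\Lambda$ is a linear functional on homogeneous polynomials of degree $\ell$ in $u=(u_1,\dots,u_n)$, with $\Lambda[|u|^\ell]\le1$ and $\Lambda[q^2]\ge0$ for every homogeneous $q$ of degree $\ell/2$.

These are semidefinite constraints of size $(n+1)^{O(\ell)}$. Expanding $|u|^\ell$ shows that $\Lambda$ lies in $[0,1]$ on squares of monomials. By Cauchy–Schwarz it lies in $[-1,1]$ on all monomials.

Define the price
$$c_\theta(x,z)=\frac{(x-z)^{\mathsf T}M(x-z)}{\delta}+\frac{\Lambda[(u\cdot z)^\ell]}{(K\sqrt\ell)^\ell}.$$
This is nonnegative and linear in $\theta$. It is also convex in $z$, because the second derivative of $\Lambda[(u\cdot z)^\ell]$ in direction $v$ is
$$\ell(\ell-1)\,\Lambda\big[\big((u\cdot z)^{\ell/2-1}(u\cdot v)\big)^2\big]\ge0.$$

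The procedure $\mathrm{Repair}_\theta(x)$ rejects $x$ if $|x|>2\rho$. Otherwise it uses a fixed deterministic convex programming routine to find a point $z$ that minimizes $c_\theta(x,z)$ over $|z|\le\rho$, to within an additive 1. It *accepts* $x$ and returns $z$ if $c_\theta(x,z)\le\lambda$, and it rejects $x$ otherwise.

A value $h\in[-1,1]$ stands for predicting $+1$ with probability $(1+h)/2$. We compare it with a competing value $a\in\mathbf R$ using a loss $L$ and a link function $\sigma$. For label noise,
$$L(a,h,y)=\frac{(a-h)y}{2},\qquad \sigma(a)=a.$$
For malicious and nasty noise,
$$L(a,h,y)=\frac{(1+ay)(1-hy)-(1-ay)}{4},\qquad \sigma(a)=\frac{2a}{1+a^2}.$$

In both cases $L$ is affine and 1-Lipschitz in $a$, and $L(a,\sigma(a),y)\le0$ for $|a|\le1$. In the second case this value is $\frac{1-ay}{4}\big(\frac{1-a^2}{1+a^2}-1\big)$. Write $\bar a$ for the point of $[-1,1]$ nearest to $a$. It follows that
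$$L(a,\sigma(\bar a),y)-(|a|-1)_+\le0\quad\text{for all }a\in\mathbf R.\tag{1}$$

Let $\mathcal P$ be the set of polynomials on $\mathbf R^n$ of degree less than $\ell$ whose coefficients are at most $\omega^\ell$ in absolute value. For $\theta\in\Theta$ and $p\in\mathcal P$, set $h_{\theta,p}(x)=\sigma(\overline{p(z)})$ if $\mathrm{Repair}_\theta(x)$ returns $z$, and $h_{\theta,p}(x)=0$ if it rejects.

Algorithm $A_{\rm rep}$ is as follows.

1. Draw $m$ examples $(x_i,y_i)$. Set $\theta_1=0$ and $p_1=0$.
2. For $t=1,\dots,T$:
   - Run $\mathrm{Repair}_{\theta_t}$ on every $x_i$. Let $S_t$ be the set of accepted indices and $z_{it}$ the returned points. Let $h_t=h_{\theta_t,p_t}$.
   - Obtain $\theta_{t+1}\in\Theta$ by a step of projected gradient ascent on the linear function
   $$r_t(\theta)=\frac1m\sum_{i\in S_t}c_\theta(x_i,z_{it}).$$
   - Obtain $p_{t+1}\in\mathcal P$ by a step of projected gradient ascent on the concave function
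   $$s_t(p)=\frac1m\sum_{i\in S_t}\Big(L\big(p(z_{it}),h_t(x_i),y_i\big)-\big(|p(z_{it})|-1\big)_+\Big).$$
3. Output $h=\frac1T\sum_th_t$.

We use the following guarantee of Zinkevich [30]. On a convex set of diameter $\Delta$, against any sequence of concave functions with supergradients of norm at most $B$, projected gradient ascent has average regret $O(\Delta B/\sqrt T)$.

Here $|z_{it}|\le\rho$, and $|x_i|\le2\rho$ for $i\in S_t$, so all diameters and supergradients are at most $(n\ell)^{O(\ell)}$. Hence some $T=(n\ell)^{O(\ell)}$ makes both average regrets at most $\alpha$. The acceptance rule gives $r_t(\theta_t)\le\lambda$, and (1) gives $s_t(p_t)\le0$. Therefore, on every sample,
$$\frac1T\sum_tr_t(\theta)\le2\lambda\quad(\theta\in\Theta),\qquad\qquad\frac1T\sum_ts_t(p)\le\alpha\quad(p\in\mathcal P).\tag{2}$$

Gradients and projections are needed only to precision $(n\ell)^{-O(\ell)}$. We can therefore keep each pair $(\theta_t,p_t)$ feasible and represented by $b=(n\ell)^{O(\ell)}$ bits, where $b$ does not depend on $m$. We take $m=\lceil Cb/\alpha^2\rceil$. The running time is then $(n\ell)^{O(\ell)}$.

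### 2.2 What is removed

The first lemma holds for every choice of prices, so it applies to prices computed from corrupted data.

**Lemma 1.** *If $\mathcal D$ is $(K,\delta,\alpha)$-repairable, then for every $\theta\in\Theta$, $\mathrm{Repair}_\theta$ rejects $X\sim\mathcal D$ with probability at most $4\alpha$.*

*Proof.* Take $Z$ and $\mathcal E$ from Definition 1. The function $z\mapsto\Lambda[(u\cdot z)^\ell]$ is nonnegative, even and convex. So (ii) gives
$$\mathbf E\big[\mathbf 1_{\mathcal E}\,\Lambda[(u\cdot Z)^\ell]\big]\le K^\ell\,\Lambda\big[\mathbf E(u\cdot G)^\ell\big]=K^\ell(\ell-1)!!\;\Lambda[|u|^\ell]\le(K\sqrt\ell)^\ell.$$
Together with (i), this shows that $\mathbf E[\mathbf 1_{\mathcal E}\,c_\theta(X,Z)]\le2$. We also have $\mathbf E[\mathbf 1_{\mathcal E}|Z|^2]\le K^2n$ and $\mathbf E[\mathbf 1_{\mathcal E}|X-Z|^2]\le\delta n$.

Apply Markov's inequality three times. With probability at least $1-4\alpha$, the event $\mathcal E$ holds, $c_\theta(X,Z)\le\lambda-1$, $|Z|\le\rho$ and $|X-Z|\le\rho$. In that case $X$ is accepted. □

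### 2.3 Properties of the repaired examples

Let $\nu$ be the measure on tuples $(x,z,h,y)$ that puts mass $1/(mT)$ on $(x_i,z_{it},h_t(x_i),y_i)$ for every $t$ and every $i\in S_t$. Its total mass is at most 1.

**Lemma 2.** *For every unit vector $v$,*
$$\int(v\cdot(x-z))^2\,d\nu\le2\lambda\delta\qquad\text{and}\qquad\int(v\cdot z)^\ell\,d\nu\le2\lambda(K\sqrt\ell)^\ell.$$

*Proof.* Apply (2) first with $\theta=(vv^{\mathsf T},0)$. Then apply it with $M=0$ and $\Lambda$ equal to evaluation at $u=v$. □

### 2.4 Exploiting bounded moments in every direction

Call a function $g$ on a Euclidean space *band-limited* if it takes values in $[-1,1]$ and its Fourier transform is supported in the ball of radius $\omega$. By Bernstein's inequality, every $j$-fold derivative of such a $g$ along vectors of length at most 1 is bounded by $\omega^j$.

**Lemma 3.** *On every sample, for every $P$ with at most $k$ orthonormal rows and every band-limited $g$,*
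$$\int L(g(Px),h,y)\,d\nu\le4\alpha.$$

*Proof.* Since $g$ is $\omega$-Lipschitz, Lemma 2 and Cauchy–Schwarz give
$$\int|g(Px)-g(Pz)|\,d\nu\le\omega\sqrt{2\lambda k\delta}=\alpha.\tag{3}$$

Let $p$ be the Taylor polynomial of degree $\ell-1$ of $z\mapsto g(Pz)$ at the origin. The derivative bounds show that $p\in\mathcal P$ and that $|p(z)-g(Pz)|\le(\omega|Pz|)^\ell/\ell!$. If $P_j$ are the rows of $P$, then $|Pz|^\ell\le k^{\ell/2-1}\sum_j(P_j\cdot z)^\ell$. So Lemma 2 gives
$$\int|p(z)-g(Pz)|\,d\nu\le2\lambda\Big(\frac{e\omega K\sqrt k}{\sqrt\ell}\Big)^\ell\le2\lambda\,2^{-\ell}\le\alpha.\tag{4}$$

The loss is 1-Lipschitz in its first argument, and $(|p(z)|-1)_+\le|p(z)-g(Pz)|$. Hence
$$L(g(Px),h,y)\le\Big(L(p(z),h,y)-(|p(z)|-1)_+\Big)+2|p(z)-g(Pz)|+|g(Pz)-g(Px)|.$$
Integrate, and use (2), (4) and (3). □

**Lemma 4.** *For every $f(x)=F(Px)$ in $\mathcal F(k,\Gamma)$ there is a band-limited $g$ with $\mathbf E_{X\sim\mathcal D}|g(PX)-f(X)|\le\alpha$.*

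*Proof.* The probability density proportional to $(\sin(s/4)/s)^4$ has finite variance, and its Fourier transform is supported in $[-1,1]$. Let $\xi$ have one independent coordinate from this density for each row of $P$, multiplied by $\sqrt k/\omega$.

Then $g(v)=\mathbf E\,F(v+\xi)$ is band-limited, and
$$\mathbf E|g(PX)-f(X)|\le2\Gamma\,\mathbf E|\xi|\le C_0\Gamma k/\omega=\alpha$$
for a suitable absolute constant $C_0$. □

### 2.5 Proof of Theorem 4

Fix the target $f$. In the case of label noise, fix instead a function of the class whose error is at most $\mathrm{opt}+\alpha$. Take $g$ from Lemma 4, and abbreviate $g(Px)$ to $g(x)$.

There are at most $2^b$ possible pairs $(\theta_t,p_t)$. Below we use a constant number of bounded statistics for each pair. By Hoeffding's inequality and a union bound, we may assume that each of them, averaged over the independent uncorrupted draws, is within $\alpha$ of its expectation. Under malicious noise we may also assume that the fraction of dirty examples is at most $\eta+\alpha$. These assumptions hold together with probability at least $9/10$.

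**Label noise.** Lemma 3 gives
$$\frac1T\sum_t\mathbf E\Big[\mathbf 1\{\mathrm{Repair}_{\theta_t}\text{ accepts }x\}\,\frac{(g(x)-h_t(x))y}{2}\Big]\le5\alpha.$$
Removing the indicator costs at most $4\alpha$ by Lemma 1. Replacing $g$ by $f$ costs at most $\alpha$. The quantity $\mathbf E[(f(x)-h(x))y/2]$ is the error of $h$ minus the error of $f$. So $h$ has error at most $\mathrm{opt}+11\alpha$.

**Malicious and nasty noise.** Let $\hat\eta$ be the fraction of dirty examples. Put
$$e(x)=\frac1T\sum_t\mathbf 1\{\mathrm{Repair}_{\theta_t}\text{ accepts }x\}\,\frac{1-h_t(x)f(x)}2\in[0,1].$$
By Lemma 1, the error of $h$ is at most $\mathbf E\,e(X)+4\alpha$.

On a dirty example, $L(g(x),h_t(x),y)\ge-1/2$. On a clean example $y=f(x)$, so
$$L(g(x),h_t(x),y)\ge\frac{1-h_t(x)f(x)}2-|g(x)-f(x)|.$$
Lemma 3 therefore gives
$$\frac1m\sum_{i\text{ clean}}e(x_i)\le\frac{\hat\eta}2+6\alpha.\tag{5}$$

Under malicious noise the clean examples are $(1-\hat\eta)m$ independent draws from $\mathcal D$. Since $\hat\eta\le\eta+\alpha$, $\eta<1/2$ and $\alpha<1/50$,
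$$\mathbf E\,e(X)\le\frac{\hat\eta/2+6\alpha}{1-\hat\eta}+\alpha\le\frac{\eta}{2(1-\eta)}+16\alpha.$$

Under nasty noise, add back to (5) the at most $\eta m$ examples that the adversary took away. The average of $e$ over the original sample is then at most $3\eta/2+6\alpha$. Hence $\mathbf E\,e(X)\le3\eta/2+7\alpha$.

In every case the excess error is less than $25\alpha=\epsilon$. □

## 3 Isotropic log-concave distributions are repairable

### 3.1 Repairing most directions

We recall stochastic localization [12], in the form described in [18]. Let $X$ be isotropic and log-concave in $\mathbf R^d$, and let $B_t$ be an independent Brownian motion. Let $a_t$ and $A_t$ be the conditional mean and covariance of $X$ given $(sX+B_s)_{s\le t}$. Then $a_0=0$ and $da_t=A_t\,dW_t$ for a Brownian motion $W$. Log-concavity gives $A_t\preceq I/t$. In particular $\mathbf E|X-a_t|^2\le d/t$, so
$$X=\int_0^\infty A_t\,dW_t.$$

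The next estimate comes from the work of Guan [14]; see also [18, Section 5]. Appendix B derives this form of it from Guan's lemmas.

**Lemma 5.** *Let $\lambda_i(t)$ be the eigenvalues of $A_t$. For $0<t\le6^{-8}$,*
$$\mathbf E\sum_i\lambda_i(t)^2\,\mathbf 1\{\lambda_i(t)\ge3\}\le Cd\,e^{-t^{-1/8}}.$$

**Lemma 6.** *For $0<\gamma\le1/2$ there is $\kappa=O(\log^4(1/\gamma))$ with the following property. Every isotropic log-concave $X$, in any dimension $d$, can be coupled with standard Gaussian vectors $G^+,G^-$ so that*
$$\mathbf E\big|X-\tfrac\kappa2(G^++G^-)\big|^2\le\gamma d.$$

*Proof.* Let $t_0=\min\{6^{-8},\log^{-8}(C/\gamma)\}$, with $C\ge2$ the constant of Lemma 5.

- For $t\le t_0$, let $\tilde A_t$ be $A_t$ with its eigenvalues capped at 3, and let $w(t)=3$.
- For $t>t_0$, let $\tilde A_t=A_t$ and $w(t)=1/t$.

Then $0\preceq\tilde A_t\preceq w(t)I$. Put $\kappa^2=\int_0^\infty w(t)^2\,dt=9t_0+1/t_0$. By the Itô isometry and Lemma 5,
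$$\mathbf E\Big|X-\int_0^\infty\tilde A_t\,dW_t\Big|^2=\int_0^{t_0}\mathbf E\sum_i(\lambda_i(t)-3)_+^2\,dt\le\gamma d.$$

We finish with a device of Maurey, used in this setting in [13]. Let $W'$ be an independent Brownian motion, and define
$$G^\pm=\frac1\kappa\int_0^\infty\Big(\tilde A_t\,dW_t\pm\big(w(t)^2I-\tilde A_t^2\big)^{1/2}dW'_t\Big).$$
Each of these martingales has deterministic quadratic covariation with total value $I$, so each $G^\pm$ is a standard Gaussian. Finally, $\frac\kappa2(G^++G^-)=\int_0^\infty\tilde A_t\,dW_t$. □

### 3.2 Making blocks independent

The next lemma does not involve log-concavity.

**Lemma 7.** *Let $U_1,\dots,U_J$ be standard Gaussian vectors of dimensions $d_1,\dots,d_J$, with any joint law, and let $0<s<1$. On an extension of the probability space there are independent standard Gaussian vectors $H_1,\dots,H_J$ with*
$$\mathbf E|U_j-H_j|^2\le4s^2d_j+4\log(1/s)\sum_{i<j}d_i.$$

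*Proof.* Let $U_j'=\sqrt{1-s^2}\,U_j+sN_j$, where the $N_j$ are fresh independent standard Gaussians. Each $U_j'$ is a standard Gaussian, and $\mathbf E|U_j-U_j'|^2\le2s^2d_j$.

Write $U'_{<j}=(U'_1,\dots,U'_{j-1})$, and let $\mathsf h$ denote differential entropy. Given $U_1,\dots,U_j$ and $N_j$, the only randomness left in $U'_{<j}$ is the added noise. So data processing and subadditivity of entropy bound the mutual information:
$$I(U_j';U'_{<j})\le\sum_{i<j}\big(\mathsf h(U_i')-\mathsf h(sN_i)\big)=\log(1/s)\sum_{i<j}d_i.$$
The left side is the expected relative entropy, with respect to the standard Gaussian, of the conditional law of $U'_j$ given $U'_{<j}$.

This conditional law has a smooth positive density. Let $H_j$ be the image of $U_j'$ under the Knothe–Rosenblatt rearrangement that takes this law to the standard Gaussian. Talagrand [27] showed that the mean squared displacement of this rearrangement is at most twice the relative entropy. Hence
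$$\mathbf E|U_j'-H_j|^2\le2\log(1/s)\sum_{i<j}d_i,$$
and the stated bound follows from $|a+b|^2\le2|a|^2+2|b|^2$.

By construction $H_j$ is a standard Gaussian independent of $U'_{<j}$. The vectors $H_1,\dots,H_{j-1}$ are functions of $U'_{<j}$. So the $H_j$ are independent. □

### 3.3 Proof of Theorem 1

Let $Q\ge2$ be an integer, and let $\kappa$ be given by Lemma 6 for $\gamma=Q^{-2}$. Let $\mathcal C$ be the set of matrices $\mathbf E[(X-Z)(X-Z)^{\mathsf T}]$, where $Z=\frac\kappa2(G_1+\dots+G_4)$, over all couplings of $X$ with four standard Gaussians.

The set $\mathcal C$ is bounded. It is also convex, because a mixture of couplings is a coupling. By the minimax theorem,
$$\inf_{\Sigma\in\mathcal C}\|\Sigma\|=\max_{M\succeq0,\ \mathrm{tr}\,M=1}\ \inf_{\Sigma\in\mathcal C}\mathrm{tr}(M\Sigma).\tag{6}$$
Fix $M$, and choose orthonormal coordinates in which it is diagonal, with entries $\mu_1\ge\dots\ge\mu_n$.

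**Blocks.** For $j\ge0$ with $Q^j\le n$, let $I_j=\{i\le n:Q^j\le i<Q^{j+1}\}$. If $j\ge1$, then $I_{j-1}$ has at least $Q^j/2$ elements, each of weight at least $\mu_{Q^j}$. Therefore
$$\sum_j\mu_{Q^j}Q^j\le\mu_1+2\sum_i\mu_i\le3.\tag{7}$$

The restriction $X_j$ of $X$ to the coordinates in $I_j$ is isotropic and log-concave. Lemma 6 couples it with standard Gaussians $G_j^\pm$ so that
$$\mathbf E\big|X_j-\tfrac\kappa2(G_j^++G_j^-)\big|^2\le Q^{-2}|I_j|\le Q^{j-1}.$$
Realize all these couplings on one space, conditionally independently given $X$.

**Independence.** Apply Lemma 7 with $s=1/Q$ to each of the four sequences $(G_j^+)_{j\text{ even}}$, $(G_j^-)_{j\text{ even}}$, $(G_j^+)_{j\text{ odd}}$ and $(G_j^-)_{j\text{ odd}}$. The earlier blocks with the same parity as $j$ have total size at most $Q^{j-1}$. We obtain vectors $H_j^\pm$ with
$$\mathbf E|G_j^\pm-H_j^\pm|^2\le4(1+\log Q)Q^{j-1}.$$
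Put $Z_j=\frac\kappa2(H_j^++H_j^-)$. Then
$$\mathbf E|X_j-Z_j|^2\le\big(2+8\kappa^2(1+\log Q)\big)Q^{j-1}.\tag{8}$$

**Assembling four Gaussians.** Let $N=(N_j)_j$ be a fresh standard Gaussian in $\mathbf R^n$. Define $G_1,\dots,G_4$ block by block:

| | $G_1$ | $G_2$ | $G_3$ | $G_4$ |
|---|---|---|---|---|
| $j$ even | $H_j^+$ | $H_j^-$ | $N_j$ | $-N_j$ |
| $j$ odd | $N_j$ | $-N_j$ | $H_j^+$ | $H_j^-$ |

The blocks of each $G_i$ are independent, so each $G_i$ is a standard Gaussian in $\mathbf R^n$. The $j$th block of $Z=\frac\kappa2(G_1+\dots+G_4)$ is $Z_j$. Since $M$ is diagonal, (7) and (8) give
$$\mathbf E[(X-Z)^{\mathsf T}M(X-Z)]\le\sum_j\mu_{Q^j}\,\mathbf E|X_j-Z_j|^2\le\frac{6+24\kappa^2(1+\log Q)}{Q}=O\Big(\frac{\log^9Q}{Q}\Big).$$

For $Q=\lceil C/\delta^2\rceil$ this is at most $\delta/2$, whatever $M$ is. By (6), some single coupling has $\|\Sigma\|\le\delta$. Take $K=2\kappa=O(\log^4(1/\delta))$. □

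### 3.4 Proof of Theorem 2

The vector $Z$ of Theorem 1 is an average of four vectors distributed as $KG$. So $\mathbf E\psi(Z)\le\mathbf E\psi(KG)$ for every convex $\psi$. Every isotropic log-concave distribution is thus $(O(\log^4(1/\delta)),\delta,0)$-repairable.

Its one-dimensional marginals have density at most 1, so functions of $k$ halfspaces lie in $\mathcal F(k,k)$. Theorem 4 applies with $\ell=O(k^5\epsilon^{-2}\log^8(k/\epsilon))$. □

## 4 Conclusion

The poor approximation of halfspaces by polynomials under exponential and heavier tails need not be an obstacle to learning. For the distributions considered here, a computable change to the examples, small in every direction, restores low-degree approximation.

Not every distribution with exponential tails is covered by our results. Do exponential tails and bounded density in every direction, the basic properties exploited in [20], already suffice for excess error $\epsilon$ in time $n^{\mathrm{poly}(1/\epsilon)}$? We also do not know whether Theorem 1 holds with $K=O(\sqrt{\log(1/\delta)})$.

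## A Definitions and Preliminaries

### A.1 Noise models

We assume $n\ge2$ in all running-time bounds. A *clean* example is $(X,f(X))$ with $X\sim\mathcal D$.

Under malicious noise, each example is independently clean with probability $1-\eta$. Otherwise it is *dirty*, meaning that it is chosen by an adversary who knows $f$, $\mathcal D$ and the previous examples. Under nasty noise, $m$ clean examples are drawn, and the adversary then replaces at most $\eta m$ of them by dirty ones. In both models the error of $h:\mathbf R^n\to[-1,1]$ is $\mathbf E[(1-h(X)f(X))/2]$.

Under adversarial label noise, the examples are independent draws from a distribution on $\mathbf R^n\times\{-1,1\}$ with first marginal $\mathcal D$. The error of $h$ is $\mathbf E[(1-h(x)y)/2]$.

We recall why $\eta/(2(1-\eta))$ is optimal for malicious noise; the argument is that of [17]. If $\mathcal D$ has a continuous marginal, there are two parallel halfspaces that disagree on a set of measure exactly $\eta/(1-\eta)$. Whichever of them is the target, the adversary draws points from $\mathcal D$ conditioned on this set and labels them by the other. The two cases produce the same distribution of examples. The errors of any hypothesis in the two cases add up to at least $\eta/(1-\eta)$.

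### A.2 Distributions

A distribution is *log-concave* if the logarithm of its density is concave. It is *isotropic* if it has mean zero and identity covariance. Marginals of log-concave distributions are log-concave, and a log-concave density on $\mathbf R$ with standard deviation $s$ is at most $1/s$ [24].

A random vector $X$ satisfies a *Poincaré inequality* with constant $C_P$ if $\mathrm{Var}\,\phi(X)\le C_P\,\mathbf E|\nabla\phi(X)|^2$ for all smooth $\phi$.

We also use the following fact. If $\|A\|\le s$ and $\psi$ is convex, then $\mathbf E\psi(AG)\le\mathbf E\psi(sG)$, with Gaussians of the appropriate dimensions. Indeed, $sG$ is distributed as $AG$ plus an independent centered Gaussian, so Jensen's inequality applies.

## B Proof of Lemma 5

We may assume $d\ge2$, since otherwise we can take two independent copies of $X$. We use three statements from [14].

1. (Lemma 2.2 there.) For $D>4$ and $7/3\le r\le8/3$, there is an increasing function $\varphi$ with $\varphi(x)=e^{D(x-r)}$ for $x\le r-1/D$ and $\varphi(x)=ax^2$ for $x\ge r$, where $1/20\le a\le1/5$.
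2. (Lemma 2.4 there.) For this function and $0<s\le t\le D^{-4}$,
$$\mathbf E\sum_i\varphi(\lambda_i(t))\le(t/s)^{1000}\,\mathbf E\sum_i\varphi(\lambda_i(s)).$$
3. (Inequality (3.2) there, due to Klartag and Lehec.) For $t\le1/(C\log^2d)$, we have $\Pr[\|A_t\|\ge2]\le e^{-1/(Ct)}$.

Put $t_j=256^{-j}t$, $r_0=8/3$ and $r_{j+1}=r_j-t_j^{1/8}$. Since $\sum_jt_j^{1/8}=2t^{1/8}\le1/3$, every $r_j$ is at least $7/3$. Let
$$E_j=\frac1d\,\mathbf E\sum_i\lambda_i(t_j)^2\,\mathbf 1\{\lambda_i(t_j)\ge r_j\}.$$

Take $\varphi$ with $D=t_j^{-1/4}$ and $r=r_j$. Note that $r_{j+1}\le r_j-1/D$. For $x\ge0$,
$$\tfrac1{20}\,x^2\,\mathbf 1\{x\ge r_j\}\le\varphi(x)\le e^{-t_j^{-1/8}}+x^2\,\mathbf 1\{x\ge r_{j+1}\}.$$
Applying statement 2 between times $t_{j+1}$ and $t_j$ gives
$$E_j\le C_1\big(e^{-2^jt^{-1/8}}+E_{j+1}\big),\qquad C_1=20\cdot256^{1000}.$$

For large $j$, statement 3 and $A_t\preceq I/t$ give $E_j\le t_j^{-2}e^{-1/(Ct_j)}$. Hence $C_1^jE_j\to0$, and
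$$E_0\le\sum_{j\ge0}C_1^{j+1}e^{-2^jt^{-1/8}}\le e^{-t^{-1/8}}\sum_{j\ge0}C_1^{j+1}e^{1-2^j}=Ce^{-t^{-1/8}}.$$
Since $r_0\le3$, this proves the lemma. □

## C Learning beyond log-concave distributions

Each of the following lemmas establishes repairability for one family in Theorem 3. Throughout, $0<\delta,\beta\le1/2$.

### C.1 Poincaré inequalities

**Lemma 8.** *A mean-zero distribution with Poincaré constant $C_P$ is $(2C_P/\sqrt\delta,\ \delta,\ 0)$-repairable.*

*Proof.* Let $s=C_P/\sqrt\delta$ and $Y=X+sG$, with $G$ independent of $X$. Put
$$Z=X-\mathbf E[X\mid Y]=s\big(\mathbf E[G\mid Y]-G\big).$$
This is the average of $2s\,\mathbf E[G\mid Y]$ and $-2sG$. Jensen's inequality gives condition (ii) with $K=2s$.

Condition (i) is a known contraction property of Gaussian noise (see [19]), and we include the short argument. Let $\phi$ be bounded and put $\Phi(x)=\mathbf E\,\phi(x+sG)$. Then $\nabla\Phi(x)=s^{-1}\mathbf E[G\,\phi(x+sG)]$, so Bessel's inequality gives $|\nabla\Phi(x)|^2\le s^{-2}\,\mathbf E\,\phi(x+sG)^2$.

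For a unit vector $u$, two applications of the Poincaré inequality now give
$$\mathbf E[(u\cdot X)\phi(Y)]=\mathrm{Cov}(u\cdot X,\Phi(X))\le\frac{C_P}{s}\sqrt{\mathbf E\,\phi(Y)^2}.$$
Taking the supremum over $\phi$ shows that $u\cdot(X-Z)=\mathbf E[u\cdot X\mid Y]$ has second moment at most $C_P^2/s^2=\delta$. □

### C.2 Linear images of independent variables

**Lemma 9.** *A distribution as in Theorem 3(b) is $(3\sqrt{\mu_4/\delta},\ \delta,\ 0)$-repairable.*

*Proof.* Let $s=\sqrt{\mu_4/\delta}$. Let $\zeta_i$ be $\xi_i\mathbf 1\{|\xi_i|\le s\}$ minus its mean, and let $Z=A\zeta$. The variables $\xi_i-\zeta_i$ are independent and centered, with variance at most $\mu_4/s^2=\delta$. This gives (i).

Each $\zeta_i$ is centered and lies in $[-2s,2s]$. Replacing it by a uniformly random $\pm2s$ cannot decrease the expectation of a convex function. Neither can replacing that by $3sG_i$, because $3\,\mathbf E|G_i|>2$. Make these replacements one coordinate at a time, and then use $\|A\|\le1$. This gives (ii). □

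### C.3 Convex measures

**Lemma 10.** *A distribution as in Theorem 3(c) is $(K,\delta,\beta)$-repairable with $K=O(\beta^{-1}\log^4(1/(\delta\beta)))$.*

*Proof.* We use the classical lifting of a convex measure [5] to a log-concave one. Given $X=x$, draw $R$ from the Gamma distribution with shape $n+r$ and rate $V(x)$. Let $Y=RX$. The density of $(Y,R)$ at $(y,t)$ is proportional to
$$t^{r-1}e^{-tV(y/t)}.$$
It is log-concave, because $r\ge1$ and $tV(y/t)$ is jointly convex. Rescale $(Y,R)$ so that $R$ has median 1. We still have $X=Y/R$.

The function $t\mapsto-\log\Pr[R>t]$ is convex, vanishes at 0, and equals $\log2$ at 1. So the event $\mathcal E=\{R\ge\beta\}$ has probability at least $1-\beta$.

For every unit $u$,
$$\Pr[|u\cdot Y|\le1]\ge\Pr[|u\cdot X|\le1,\ R\le1]\ge1/4.$$
By the density bound in Appendix A.2, $u\cdot Y$ has standard deviation at most 8. By Chebyshev's inequality its mean is at most 17 in absolute value. Hence $Y=v+AY_0$, where $|v|\le17$, $\|A\|\le8$, and $Y_0$ is isotropic and log-concave.

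Apply Theorem 1 to $Y_0$ with error $\delta\beta^2/64$, obtaining $Z_0$ and $K_0$. Put $Z=(v+AZ_0)/R$. Then $X-Z=A(Y_0-Z_0)/R$, which gives (i).

An even convex function $\psi$ is nondecreasing along rays from the origin. On $\mathcal E$ we therefore have
$$\psi(Z)\le\tfrac12\psi(2v/\beta)+\tfrac12\psi(2AZ_0/\beta).$$
For every fixed vector $w$ we have $\psi(w)\le\mathbf E\psi(2|w|G)$. To see this, project $G$ onto $w$ and use evenness together with $2\,\mathbf E|G_1|\ge1$. Also $\mathbf E\psi(2AZ_0/\beta)\le\mathbf E\psi(16K_0G/\beta)$. So (ii) holds with $K=\max\{68,16K_0\}/\beta$. □

### C.4 Proof of Theorem 3

Halfspaces lie in $\mathcal F(1,\Gamma)$. Apply Theorem 4 with $k=1$, so that $\delta=\Theta(\epsilon^5/\Gamma^2)$ and $\ell=\Theta(\Gamma^2K^2/\epsilon^2)$.

- In case (a), Lemma 8 gives $\ell=O(C_P^2\Gamma^4/\epsilon^7)$.
- In case (b), Lemma 9 gives $\ell=O(\mu_4\Gamma^4/\epsilon^7)$.
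- In case (c), Lemma 10 with $\beta=\alpha$ gives $\ell=\tilde O(\Gamma^2/\epsilon^4)$.

In each case the running time is $(n\ell)^{O(\ell)}=n^{\tilde O(\ell)}$. □
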